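\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{{\rm E}}

\begin{document}
\title{Eigenvector-based sparse canonical correlation analysis: A short proof of the convergence rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\vspace{-15mm}

\begin{abstract}
Eigenvector-based sparse canonical correlation analysis (E-CCA) estimates all canonical pairs between a $p$-dimensional and a $d$-dimensional random vector from $d$ Lasso regressions and one eigenvector problem. Wang and Zhou obtained the rate $\sqrt{d(d+s^*)\log p/n}$ for this method, where $s^*$ is the sparsity of the regressions. Their proof imports Lasso error bounds, a perturbation theorem for linear systems, and a perturbation theorem for eigenvectors of nonsymmetric matrices. In this work, we derive the rate from a single entrywise bound on one sample covariance matrix. The proof is self-contained, apart from the min--max formula for eigenvalues. It needs neither a prediction error bound nor the perturbation of a matrix inverse, and it gives a smaller failure probability under weaker assumptions. We also make explicit three conventions on which the original theorem depends, and show by examples that none of them can be dropped.
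\end{abstract}

\section{Introduction}\label{secintro}

Canonical correlation analysis (CCA) \cite{hotelling} describes the dependence between random vectors $x\in\RR^p$ and $y\in\RR^d$ through pairs of maximally correlated linear combinations $a_k^\top y$ and $b_k^\top x$. For data in which $p$ exceeds the sample size $n$ and $d$ is small, Wang and Zhou \cite{wz} introduced \textit{eigenvector-based sparse canonical correlation analysis} (E-CCA). Their main result, Theorem 1 of \cite{wz}, concerns sub-Gaussian models in which the regression of each coordinate of $y$ on $x$ has at most $s^*$ nonzero coefficients, with $n^{-1/2}s^*\log p=o(1)$. Under regularity conditions, and for a Lasso penalty $\lambda_1\asymp\sqrt{n\log p}$, it states that with probability at least $1-C_1d^3/p$,
\begin{align}\label{rate}
\max\{\|\hat a_k-a_k\|_2,\|\hat b_k-b_k\|_2\}\lesssim\sqrt{d(d+s^*)\log p/n},\qquad k\in\{1,\dots,d\}.
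\end{align}

The proof in \cite{wz}, which is the only one we know, rests on five lemmas. Bounds on the estimation and prediction errors of the Lasso are quoted from \cite{ningliu}. The error in a nonsymmetric $d\times d$ matrix is then split into three terms, which are controlled with two concentration lemmas and a perturbation theorem for linear systems \cite{golub}. Finally, Stewart's theorem \cite{stewart} converts the matrix bound into an eigenvector bound.

In this work, we give a shorter proof that quotes none of these results. It is based on two observations. First, write $y=B_*x+\epsilon$ and let $\hat B$ be the Lasso estimator. The rows of $\hat B$ may have $l_1$ norm of order $\sqrt{s^*}$, but in
\begin{align}\label{key}
\hat Bx=(\hat B-B_*)x+y-\epsilon
\end{align}
each fitted value is a combination of the coordinates of $(x,y,\epsilon)$ whose coefficients have $l_1$ norm at most $3$. Hence one entrywise bound on the sample covariance matrix of $(x,y,\epsilon)$ controls every random quantity in the problem. Second, the nonsymmetric sample matrix never has to be compared with its population version. It is enough to insert $\hat a_k$ into the population eigenvector equation and bound the residual.

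The remaining ideas are standard, and we prove them in the form needed. Lemma \ref{lemconc} is the usual Chernoff argument behind Bernstein's inequality. Lemma \ref{lemlasso} is the Lasso argument of \cite{brt}, with the entrywise comparison of Gram matrices from \cite{vdgb}. The residual argument adapts to a pair of matrices the proof in \cite{yws} of a variant of the Davis--Kahan theorem \cite{dk}. The use of the min--max formula for such pairs is classical \cite{stewartsun}. The sub-Gaussianity of $B_*x=y-\epsilon$, which underlies \eqref{key}, is also used in \cite{wz}.

Section \ref{secprelim} collects background. Section \ref{sececca} describes the estimator and states the result. Section \ref{secexamples} shows why the conventions in the statement are necessary, and Section \ref{secconclu} is a discussion. The entire proof of Theorem \ref{thmmain} is in Section \ref{secproof}.

\section{Preliminaries}\label{secprelim}
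This section fixes notation and reviews related guarantees.

\subsection{Classical canonical correlation analysis}
Let $x$ and $y$ have mean zero and positive definite covariance matrices $\Sigma_{xx}$ and $\Sigma_{yy}$, where $d\le p$ and $p\ge2$. Projecting $y$ onto $x$ gives
\begin{align*}
y=B_*x+\epsilon,\qquad \E(\epsilon x^\top)=0,\qquad B_*=(\beta_1^*,\dots,\beta_d^*)^\top .
\end{align*}
We exclude the degenerate case $B_*=0$, and let $s^*\ge1$ be the largest number of nonzero entries in a row of $B_*$. Put
\begin{align*}
M=B_*\Sigma_{xx}B_*^\top,\qquad S=\Sigma_{yy}=M+\Sigma_{\epsilon\epsilon},\qquad \Gamma=S^{-1}M .
\end{align*}
The eigenvalues $\rho_1^2\ge\dots\ge\rho_d^2$ of $\Gamma$ are the squares of the canonical correlations $\rho_k\ge0$. The $k$-th canonical pair consists of a unit eigenvector $a_k$ for $\rho_k^2$ and of $b_k=B_*^\top a_k/\|B_*^\top a_k\|_2$.

For any symmetric $M$ and positive definite $S$, the $k$-th largest eigenvalue of $S^{-1}M$ equals
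\begin{align}\label{minmax}
\max_{\dim V=k}\ \min_{0\ne a\in V}\ \frac{a^\top Ma}{a^\top Sa},
\end{align}
where $V$ ranges over subspaces of $\RR^d$. This is the Courant--Fischer formula \cite[Section 4.2]{horn} for $S^{-1/2}MS^{-1/2}$.

\subsection{Sparse canonical correlation analysis}
Rates are known for several other sparse estimators. Gao, Ma and Zhou \cite{gmz} obtained minimax rates and an adaptive procedure. The closest work to \cite{wz} is that of Donnat and Tuzhilina \cite{dt}, who regress a whitened low dimensional response on $x$ with a group penalty. A related method for two high dimensional vectors is studied in \cite{wu}. These results are stated for Gaussian data and for estimators other than E-CCA, so they do not give \eqref{rate}.

\section{Eigenvector-based sparse canonical correlation analysis}\label{sececca}
We now recall the method and the assumptions of \cite{wz}, and state the result.

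\subsection{Methodology}
Let $(X_i,Y_i,\epsilon_i)$, $i\in\{1,\dots,n\}$, be independent copies of $(x,y,\epsilon)$, and let $\Sigma_{XX}=n^{-1}\sum_iX_iX_i^\top$. For $j\in\{1,\dots,d\}$, let $\hat\beta_j$ be any solution of
\begin{align}\label{lasso}
\min_{\beta\in\RR^p}\ \sum_{i=1}^n(Y_{ij}-\beta^\top X_i)^2+\lambda_1\|\beta\|_1,
\end{align}
and put
\begin{align*}
\hat B=(\hat\beta_1,\dots,\hat\beta_d)^\top,\qquad \hat M=\hat B\Sigma_{XX}\hat B^\top,\qquad \hat S=\frac1n\sum_{i=1}^nY_iY_i^\top .
\end{align*}
E-CCA returns a unit eigenvector $\hat a_k$ for the $k$-th largest eigenvalue $\hat\rho_k^2$ of $\hat S^{-1}\hat M$, together with $\hat b_k=\hat B^\top\hat a_k/\|\hat B^\top\hat a_k\|_2$. An eigenvector is determined only up to sign, and we measure errors with the sign for which $a_k^\top\hat a_k\ge0$. A vector left undefined by a singular $\hat S$ or a zero denominator may be taken to be any unit vector.

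\subsection{Theoretical properties}
Below, $K_1,\dots,K_5$ are positive constants, and $f\lesssim g$ means $f\le Cg$ with $C$ depending only on them, unless stated otherwise. For a matrix, $\|\cdot\|_2$ is the operator norm. The first two assumptions fix the scale of the model.

\begin{assumption}\label{ascov}
All eigenvalues of $\Sigma_{xx}$ and $\Sigma_{\epsilon\epsilon}$ lie in $[K_1,K_2]$.
\end{assumption}

\begin{assumption}\label{asB}
$\|B_*\|_2\le K_3$.
\end{assumption}

Since $S=M+\Sigma_{\epsilon\epsilon}$, every unit vector $a$ then satisfies
\begin{align}\label{scale}
0\le a^\top Ma\le a^\top Sa,\qquad K_1\le a^\top Sa\le K_2(K_3^2+1).
\end{align}
The third assumption separates the eigenvalues of $\Gamma$. It is void when $d=1$.

\begin{assumption}\label{asgap}
There is $\sigma_0\in(0,1]$ such that, for each $k$, the Schur form
\begin{align*}
Q_k^\top\Gamma Q_k=\begin{bmatrix}\rho_k^2&v_k^\top\\0&T_k\end{bmatrix},\qquad Q_k=[a_k,P_k]\ \text{orthogonal},
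\end{align*}
satisfies $\sigma_{\min}(T_k-\rho_k^2I)>\sigma_0$, where $\sigma_{\min}$ is the smallest singular value.
\end{assumption}

The last assumption concerns the tails of the stacked vector $z=(x^\top,y^\top,\epsilon^\top)^\top\in\RR^{p+2d}$.

\begin{assumption}\label{astail}
$\E\exp(z_j^2/K_4)\le K_4$ for every coordinate $z_j$.
\end{assumption}

The sub-Gaussian condition of \cite{wz} reads $K^2(\E e^{z_j^2/K^2}-1)\le\sigma^2$, and gives Assumption \ref{astail} with $K_4=\max\{K^2,1+\sigma^2/K^2\}$. That paper assumes in addition that $\|v_k\|_2$ is bounded and that $\epsilon$ is independent of $x$. We use neither.

\begin{theorem}\label{thmmain}
Under Assumptions \ref{ascov}--\ref{astail}, let $s^*\sqrt{\log p/n}=o(1)$ and $4L\le\lambda_1/\sqrt{n\log p}\le K_5$, where $L=K_4^3+3$. Then for all large $n$, with probability at least $1-18/p$,
\begin{align}\label{main}
\max\{\|\hat a_k-a_k\|_2,\ \rho_k\|\hat b_k-b_k\|_2\}\lesssim\frac1{\sigma_0}\sqrt{\frac{d(d+s^*)\log p}{n}}
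\end{align}
simultaneously for all $k\in\{1,\dots,d\}$.
\end{theorem}

The theorem of Wang and Zhou is the case in which $\sigma_0$ is a constant.

\begin{corollary}[Theorem 1 of \cite{wz}]\label{corwz}
Under Assumptions \ref{ascov}--\ref{astail}, let $n^{-1/2}s^*\log p=o(1)$, and let $\lambda_1\asymp\sqrt{n\log p}$ be as in Theorem \ref{thmmain}. Then for all large $n$, \eqref{rate} holds with probability at least $1-18d^3/p$. The implied constant depends only on $K_1,\dots,K_5$ and $\sigma_0$, except that for the last vector $\hat b_d$ it also depends on a positive lower bound for $\rho_d$.
\end{corollary}
\begin{proof}
The sparsity condition implies that of Theorem \ref{thmmain}. For $k<d$, the number $\rho_{k+1}^2$ is an eigenvalue of $T_k$, so $\rho_k^2\ge\rho_k^2-\rho_{k+1}^2>\sigma_0$. Thus \eqref{main} gives \eqref{rate}.
\end{proof}

\begin{remark}\label{remconv}
Corollary \ref{corwz} spells out three conventions: signs are aligned, the constant for $\hat b_d$ depends on $\rho_d$, and the constant in $\lambda_1\asymp\sqrt{n\log p}$ is large enough. The statement in \cite{wz} does not mention them, but its proof relies on all three. The first enters when the eigenvector supplied by Stewart's theorem is identified with $\hat a_k$, the second when $1/\|B_*^\top a_k\|_2$ is absorbed into a constant, and the third in the quoted Lasso bound. Without any one of them \eqref{rate} is false, as the next section shows.
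\end{remark}

\section{Examples}\label{secexamples}
The examples in this section justify Remark \ref{remconv} and play no part in the proof of Theorem \ref{thmmain}. In both, $p=2n$, $x\sim N(0,I_p)$, and $\epsilon$ is independent of $x$. All assumptions of \cite{wz} hold, and the right-hand side of \eqref{rate} is of order $t=\sqrt{\log p/n}$. The standard basis vectors are denoted by $e_j$.

\subsection{Example 1}
Let $d=2$, $\epsilon\sim N(0,I_2)$, $\beta_1^*=2e_1$ and $\beta_2^*=\gamma$, where $\gamma\perp e_1$ and $0<\|\gamma\|_2^2\le2$. Then $\Gamma$ is diagonal, with entries $4/5$ and $\|\gamma\|_2^2/(1+\|\gamma\|_2^2)\le2/3$. So we may take $\sigma_0=1/10$, and $b_2=\pm\gamma/\|\gamma\|_2$. The Kullback--Leibler divergence between the laws of the sample under two values $\gamma,\gamma'$ is $n\|\gamma-\gamma'\|_2^2/2$. It tends to zero in both cases below, and hence so does the total variation distance.

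\textbf{Case 1:} $\gamma=e_3+e_2/n$ and $\gamma'=e_3-e_2/n$. Suppose that signs are not aligned, but are fixed by making the first nonzero entry positive, as in Section 2.1 of \cite{wz}. The two targets $b_2$ are then within $o(1)$ of $e_3$ and $-e_3$, and no estimator is consistent for both.

\textbf{Case 2:} $\gamma=e_2/n$ and $\gamma'=e_3/n$. The two targets are orthogonal, and no estimator is consistent for both, even up to sign. Therefore the constant for $\hat b_d$ cannot be free of $\rho_d$.

\subsection{Example 2}
Let $d=1$, $\beta_1^*=e_1$, $\epsilon=\pm1$ with equal probabilities, and $\lambda_1=\sqrt{n\log p}$. Write $h=\hat\beta_1-e_1=h_1e_1+h'$ with $h'\perp e_1$, and let $w=n^{-1}\sum_i\epsilon_iX_i\sim N(0,I_p/n)$. The optimality condition for \eqref{lasso} gives
\begin{align}\label{kkt}
\|w-\Sigma_{XX}h\|_\infty\le t/2 .
\end{align}
Since $\Pr(|w_j|\ge t)\asymp(p\log p)^{-1/2}$, with probability tending to one at least $p^{1/3}$ coordinates satisfy $|w_j|\ge t$. Also with probability tending to one, $|w_1|\le t/2$, $(\Sigma_{XX})_{11}\ge1/2$ and $\|\Sigma_{XX}\|_2\le6$. The last claim holds because the norm of a standard Gaussian $p\times n$ matrix exceeds $\sqrt p+\sqrt n+u$ with probability at most $e^{-u^2/2}$ \cite[Theorem II.13]{ds}.

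On these events, \eqref{kkt} yields $6\|h\|_2\ge p^{1/6}t/2$, and its first coordinate yields $|h_1|/2\le t+6\|h'\|_2$. Hence $\|h\|_2\le2t+13\|h'\|_2$, and $\|h'\|_2\ge\|h\|_2/14$ for large $n$. As $p^{1/6}t\to0$, for either sign
\begin{align*}
\|\hat b_1\pm e_1\|_2\ge\frac{\|h'\|_2}{\|\hat\beta_1\|_2}\ge\frac{\|h\|_2}{14(1+\|h\|_2)}\gtrsim p^{1/6}t .
\end{align*}
So \eqref{rate} fails when the constant in $\lambda_1$ is too small.

\section{Conclusions and discussion}\label{secconclu}
The convergence rate of E-CCA follows from one entrywise covariance bound and a few deterministic inequalities. The argument also gives slightly more than \cite{wz}. The failure probability loses the factor $d^3$, the sparsity condition is weaker by a factor $\sqrt{\log p}$, and two assumptions are removed. The eigenvalues are matched in order by \eqref{eigval} below, which explains why it is the $k$-th sample eigenvector that lies near $a_k$.

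Because the eigenvalues of $\Gamma$ lie in $[0,1]$, Assumption \ref{asgap} forces $(d-1)\sigma_0\le1$. A growing $d$ therefore requires a shrinking $\sigma_0$. Theorem \ref{thmmain} covers this situation, since its proof treats neither $d$ nor $\sigma_0$ as a constant. We do not claim that the dependence on these two quantities is optimal.

\section{Proof of Theorem \ref{thmmain}}\label{secproof}
Put $t=\sqrt{\log p/n}$ and $r=t\sqrt{d(d+s^*)}$. Two unit vectors are at distance at most $2$, so \eqref{main} is trivial unless $r\le\min\{1,K_1/(2L)\}$, which we assume. Throughout, $n$ is so large that $s^*t$, and hence $t$, is below a small constant depending on $K_1,\dots,K_5$. Let $Z_i$ be the $i$-th copy of $z$, and let
\begin{align*}
\Delta=\frac1n\sum_{i=1}^nZ_iZ_i^\top-\E(zz^\top).
\end{align*}
Lemma \ref{lemconc} is the only probabilistic step, and Lemma \ref{lemlasso} applies it to the Lasso.

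\begin{lemma}\label{lemconc}
With probability at least $1-18/p$,
\begin{align}\label{event}
|u^\top\Delta v|\le Lt\|u\|_1\|v\|_1\qquad\text{for all }u,v\in\RR^{p+2d}.
\end{align}
\end{lemma}
\begin{proof}
It suffices to bound each entry of $\Delta$ by $Lt$ in absolute value. Let $W=\pm z_jz_l$. Since $|W|\le(z_j^2+z_l^2)/2$, convexity gives $\E e^{|W|/K_4}\le K_4$. As $tK_4\le1$, the exponential series gives $e^{tW}\le1+tW+(tK_4)^2e^{|W|/K_4}$, so $\E e^{tW}\le\exp(t\E W+K_4^3t^2)$. By Markov's inequality, the sample mean of $W$ exceeds $\E W+Lt$ with probability at most $\exp\{(K_4^3-L)nt^2\}=p^{-3}$. There are at most $2(p+2d)^2\le18p^2$ choices of $W$.
\end{proof}

\begin{lemma}\label{lemlasso}
If \eqref{event} holds, then each $h=\hat\beta_j-\beta_j^*$ satisfies $\|h\|_2\lesssim t\sqrt{s^*}$ and $\|h\|_1\le1$.
\end{lemma}
\begin{proof}
Let $\mu=\lambda_1/n\in[4Lt,K_5t]$. Splitting $h$ along the support of $\beta_j^*$ shows that $\|\beta_j^*\|_1-\|\hat\beta_j\|_1\le2\sqrt{s^*}\|h\|_2-\|h\|_1$. Comparing the objective \eqref{lasso} at $\hat\beta_j$ and at $\beta_j^*$, we get
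\begin{align*}
0\le h^\top\Sigma_{XX}h\le\frac2n\sum_{i=1}^n\epsilon_{ij}X_i^\top h+\mu(\|\beta_j^*\|_1-\|\hat\beta_j\|_1)\le2\mu\sqrt{s^*}\|h\|_2-\frac\mu2\|h\|_1,
\end{align*}
because \eqref{event} and $\E(\epsilon x^\top)=0$ bound the noise term by $2Lt\|h\|_1\le\mu\|h\|_1/2$. Thus $\|h\|_1\le4\sqrt{s^*}\|h\|_2$, and by \eqref{event} again,
\begin{align*}
(K_1-16Ls^*t)\|h\|_2^2\le h^\top\Sigma_{xx}h-Lt\|h\|_1^2\le h^\top\Sigma_{XX}h\le2\mu\sqrt{s^*}\|h\|_2 .
\end{align*}
As $s^*t$ is small, $\|h\|_2\lesssim t\sqrt{s^*}$. Hence $\|h\|_1\lesssim s^*t$, and so $\|h\|_1\le1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmmain}]
We work on the event \eqref{event}. By Lemma \ref{lemlasso}, $\|\hat B-B_*\|_2\lesssim t\sqrt{ds^*}\le r$, and in particular $\|\hat B\|_2\lesssim1$.

\smallskip
\textit{The matrices $\hat S$ and $\hat M$.} Let $U=[\hat B-B_*,\,I_d,\,-I_d]$. The identity \eqref{key} says that $Uz=\hat Bx$, whatever the value of $\hat B$. Therefore $U\Delta U^\top=\hat B(\Sigma_{XX}-\Sigma_{xx})\hat B^\top$, that is,
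\begin{align*}
\hat M-M=U\Delta U^\top+(\hat B-B_*)\Sigma_{xx}\hat B^\top+B_*\Sigma_{xx}(\hat B-B_*)^\top .
\end{align*}
The rows of $U$ have $l_1$ norm at most $3$, so the entries of the $d\times d$ matrix $U\Delta U^\top$ are bounded by $9Lt$. The entries of $\hat S-S$, which is a block of $\Delta$, are bounded by $Lt$. Since $dt\le r$, we obtain $\|\hat M-M\|_2\lesssim r$ and $\|\hat S-S\|_2\le Lr\le K_1/2$. By \eqref{scale}, the eigenvalues of $\hat S$ lie between $K_1/2$ and a constant. Moreover, uniformly in $\theta\in[0,1]$,
\begin{align}\label{pencil}
D(\theta)=(\hat M-\theta\hat S)-(M-\theta S)\quad\text{satisfies}\quad\|D(\theta)\|_2\lesssim r .
\end{align}

\smallskip
\textit{The vectors $\hat a_k$.} For a unit vector $a$, put $\theta=a^\top Ma/a^\top Sa\in[0,1]$. Then
\begin{align*}
\left|\frac{a^\top\hat Ma}{a^\top\hat Sa}-\frac{a^\top Ma}{a^\top Sa}\right|=\frac{|a^\top D(\theta)a|}{a^\top\hat Sa}\lesssim r .
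\end{align*}
This bound is uniform in $a$, so \eqref{minmax} gives
\begin{align}\label{eigval}
|\hat\rho_k^2-\rho_k^2|\lesssim r\qquad\text{for all }k .
\end{align}
Since $\hat M\hat a_k=\hat\rho_k^2\hat S\hat a_k$, the residual
\begin{align*}
(\Gamma-\rho_k^2I)\hat a_k=S^{-1}\{(\hat\rho_k^2-\rho_k^2)\hat S-D(\rho_k^2)\}\hat a_k
\end{align*}
has norm $\lesssim r$, by \eqref{scale}, \eqref{pencil} and \eqref{eigval}. The lower block row of the Schur form reads $P_k^\top\Gamma=T_kP_k^\top$. Hence
\begin{align*}
\sigma_0\|P_k^\top\hat a_k\|_2\le\|(T_k-\rho_k^2I)P_k^\top\hat a_k\|_2=\|P_k^\top(\Gamma-\rho_k^2I)\hat a_k\|_2\lesssim r .
\end{align*}
With $\alpha=a_k^\top\hat a_k\in[0,1]$, we have $\|\hat a_k-a_k\|_2^2=2(1-\alpha)\le2(1-\alpha^2)=2\|P_k^\top\hat a_k\|_2^2$. Thus $\|\hat a_k-a_k\|_2\lesssim r/\sigma_0$. (If $d=1$, then simply $\hat a_1=a_1$.)

\smallskip
\textit{The vectors $\hat b_k$.} Let $g=B_*^\top a_k=\|g\|_2b_k$ and $\hat g=\hat B^\top\hat a_k=\|\hat g\|_2\hat b_k$. From $\|g\|_2(\hat b_k-b_k)=(\|g\|_2-\|\hat g\|_2)\hat b_k+(\hat g-g)$ we get
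\begin{align*}
\|g\|_2\|\hat b_k-b_k\|_2\le2\|\hat g-g\|_2\le2\|\hat B-B_*\|_2+2K_3\|\hat a_k-a_k\|_2\lesssim r/\sigma_0 .
\end{align*}
Finally, $K_2\|g\|_2^2\ge a_k^\top Ma_k=\rho_k^2\,a_k^\top Sa_k\ge K_1\rho_k^2$. So $\rho_k\lesssim\|g\|_2$, and \eqref{main} follows for every $k$.
\end{proof}

\end{document}
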